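# The power of subgradient deflection under Polyak-type step-lengths: deterministic versus randomized strategies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study deflected subgradient methods that use the optimal value as the target, an arbitrary nonnegative deflection parameter, and a step-length parameter confined to a fixed compact interval of positive numbers. We prove that no deterministic choice of these two parameters, however much memory and computation it uses, improves the worst-case rate of the pure subgradient method by more than a constant factor. This holds for Lipschitz, Hölder smooth and smooth convex functions, once the dimension exceeds a constant times the logarithm of the number of iterations. The constants depend only on the interval. The restriction to deterministic strategies is essential. For convex functions with an $L$-Lipschitz gradient, given $L$ and a bound $D$ on the distance to an optimum, a simple randomized strategy in the same family reaches accuracy $\varepsilon$ in $O(Q^{3/4}\log 2Q)$ expected iterations, where $Q=LD^2/\varepsilon$. Every deterministic strategy needs $\Omega(Q)$ in the worst case.

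*Keywords:* Nondifferentiable optimization; Deflected subgradient directions; Target value; Polyak step-length; Lower bounds; Randomization

## 1. Introduction

Consider the problem

$$\text{NDO: Minimize }\{f(x):x\in\mathbb R^n\},\tag{1}$$

where $f$ is convex and attains its minimum $f^*$ at $x^*$. At an iterate $x_k$, let $f_k=f(x_k)$ and $\Delta_k=f_k-f^*$, and let $g_k$ be a subgradient. A deflected subgradient method with target value $f^*$ sets $d_0=0$ and

$$d_k=-g_k+\psi_kd_{k-1},\qquad x_{k+1}=x_k+\beta_k\frac{\Delta_k}{\|d_k\|^2}\,d_k,\tag{2}$$

where $\psi_k\ge0$ and $\beta_k\in[\beta_-,\beta_+]\subset(0,\infty)$. By a *strategy* we mean any rule that selects $(\psi_k,\beta_k)$ from the entire history, $f^*$, and the constants of the problem class. Examples are Polyak's pure method [14], the modified gradient technique [4], and the average direction strategy [17].

Deflection is meant to suppress zigzagging. Sherali, Choi and Tuncbilek [16] showed that their variable target value method converges to a near-optimum under any choice of $\psi_k\ge0$ that keeps $d_k$ bounded, and they observed gains in practice; see also [3,5]. This freedom raises a basic question: *is any strategy provably faster than $\psi_k\equiv0$?*

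Suppose that $\|x_1-x^*\|\le D$ and that the subgradients satisfy $\|g(x)-g(y)\|\le M\|x-y\|^\nu$ for some $\nu\in[0,1]$. The pure method then achieves [7, Theorem 2.2]

$$\min_{k\le N}\Delta_k=O\big(MD^{1+\nu}N^{-(1+\nu)/2}\big).\tag{3}$$

This leaves much room for improvement. For $\nu=0$, the classical lower bound needs a dimension of order $N$, and in lower dimensions cutting plane methods need only $O(n\log(MD/\varepsilon))$ evaluations [13]. For $\nu=1$, the rate $N^{-2}$ is attained by Polyak-type methods that carry auxiliary sequences [7]. On quadratics, Polyak steps with adaptive momentum are as fast as conjugate gradients [9].

We answer the question with two results.

- **Deterministic strategies gain nothing (Theorem 1).** For every $\nu\in[0,1]$ and $n\ge C\ln N$, no deterministic strategy improves (3) by more than a factor $C$, where $C$ depends only on $\beta_\pm$. For Lipschitz functions in dimension $\Theta(\log(1/\varepsilon))$, every such strategy therefore needs $\Omega(\varepsilon^{-2})$ iterations, although $O(\log^2(1/\varepsilon))$ evaluations suffice for cutting planes.
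- **A randomized strategy does gain (Theorem 2).** For $\nu=1$ with $M$ and $D$ known, an explicit formula for $\psi_k$ together with random $\beta_k\in[1/20,1/2]$ improves the rate from $N^{-1}$ to $N^{-4/3}$, up to a logarithmic factor.

The closest negative results known to us concern the heavy-ball method with constant coefficients [10] and methods based on exact subspace minimization [11]. Blanchard [2] obtains a bound close to $\varepsilon^{-2}$ for algorithms with little memory, but his separation oracle need not come from a convex function. The memory lower bounds known to us for convex functions are polynomial in $n$ and $\log(1/\varepsilon)$; see [12]. Theorem 1 restricts the form of the step instead of the memory, and gives a bound exponential in $n$.

Its proof uses the resisting oracle principle [13] and the interpolation inequalities of [18]. The new difficulty is that in logarithmic dimension the oracle runs out of orthogonal directions almost at once. Its answers must nevertheless stay consistent with a single convex function, against steps of arbitrarily different sizes.

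Section 2 describes the oracle, and Section 3 analyzes it. Section 4 presents the randomized strategy.

## 2. The resisting oracle

The hard function will be a long valley with a gentle slope. Across the valley, (2) reduces to the following game of $N\ge2$ rounds in $\mathbb R^{n-1}$. Fix $0<\rho_-\le1\le\rho_+$. In round $k$ the oracle shows a vector $q_k$. The player picks $a_k\ge0$, $b_k>0$ and $\ell_k\in[\rho_-b_k,\rho_+b_k]$ such that

$$u_k=a_ku_{k-1}-b_kq_k\ \text{ is a unit vector, and moves to }\ y_{k+1}=y_k+\ell_ku_k.\tag{4}$$

The oracle keeps $q_k$ almost orthogonal to $u_{k-1}$, so that deflection cancels nothing. It must also make the $q_k$ the gradients of one smooth convex function.

**Notation:**

- *Clock:* $\theta_k=b_1+\dots+b_{k-1}$.
- *Parameters:* $K$ large, $\mu$ small, $R$ large, $\delta$ small and $\tau$ small, chosen in this order. Each depends only on $\rho_\pm$ and its predecessors, and not on $N$.
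- *Constants:* $c,C>0$ and the constants in $O(\cdot)$ depend only on $\rho_\pm$, while $c_\mu,C_\mu$ may also depend on $\mu$.
- *Confining potential:* $\Phi(y)=\mu\|y\|^2/(8R^2)+K\mu^{-4}(\|y\|/R-1)_+^2$, and $\pi_k=\nabla\Phi(y_k)$.

The function $\Phi$ is convex. On the ball $\|y\|\le2R$, its gradient is $C_\mu R^{-2}$-Lipschitz, and

$$\nabla\Phi(y)=\varphi(y)\,y\quad\text{with}\quad \mu/(4R^2)\le\varphi(y)\le C_\mu/R^2.\tag{5}$$

The oracle maintains vectors $z_k,w_k$ and scalars $s_k,p_k$, and puts

$$\hat z_k=z_k+s_k\pi_k,\qquad q_k=w_k+\mu\hat z_k,\qquad \gamma_k=\mu\langle\hat z_k,u_{k-1}\rangle-p_k,\qquad F_k=-p_k.\tag{6}$$

The number $F_k$ will be the function value at $y_k$.

**Procedure RO**

*Initialization.* Take orthonormal vectors $u_0,e',e''$. Set $y_1=z_1=u_0+e'$, $s_1=8$, $p_1=0$ and $w_1=e''-\gamma_1u_0$. After round $k$, perform the following steps.

*Step 1 (Averages).* Set

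$$z_{k+1}=\Big(1-\frac{b_k}8\Big)z_k+\ell_ku_k,\qquad s_{k+1}=\Big(1-\frac{b_k}8\Big)s_k+\ell_k,\qquad p_{k+1}=\frac{p_k+\delta b_k^2}{1+\ell_k}.\tag{7}$$

*Step 2 (Fresh vector).* If $k\ge2$ and $\lfloor\theta_{k+1}/\tau\rfloor=\lfloor\theta_k/\tau\rfloor$, let $e_k=e_{k-1}$. Otherwise, let $e_k$ be a unit vector whose inner product with every $y_j,u_j,w_j,e_j$ generated so far is at most $\tau^2$ in absolute value.

*Step 3 (Mixing).* Set

$$w_{k+1}=\kappa_kw_k+\omega_ke_k,\tag{8}$$

where $\kappa_k$ is determined by $\langle w_{k+1},u_k\rangle=-\gamma_{k+1}$. Use $\omega_k=0$ if this choice gives $\|w_{k+1}\|\ge1$. Otherwise use $\omega_k=\min\{1,b_k/\tau\}$.

By construction,

$$\langle q_k,u_{k-1}\rangle=p_k,\qquad F_{k+1}-F_k=\ell_kp_{k+1}-\delta b_k^2.\tag{9}$$

**Remark 1.** The dimension enters only in Step 2. A uniformly random unit vector $e\in\mathbb R^{n-1}$ satisfies $|\langle e,v\rangle|>t\|v\|$ with probability at most $2e^{-(n-1)t^2/2}$. Step 2 involves at most $5N$ vectors, and we will see that their norms are at most $2R$. Hence $n-1>8R^2\tau^{-4}\ln(10N)$ suffices.

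## 3. Analysis of the oracle

We first work on the rounds with $\|y_k\|\le2R$. Lemma 2 shows that these are all the rounds.

**Lemma 1.** *Procedure RO is well defined. For $j\le k$ and $y^\circ\in\{0,y_1,\dots,y_k\}$:*

(a) $\frac12\le\|w_k\|\le2.1$, $\ \langle z_k,u_{k-1}\rangle\ge\rho_-/8$, *and* $c\mu\le\gamma_k\le C\mu$;

(b) $b_k/4\le1-\kappa_k\le\min\{1,Cb_k/\mu\}$;

(c) $-C\mu\le\langle w_k,y_k-y^\circ\rangle\le0$;

(d) $-C\tau\le\langle q_j,w_k\rangle\le Ce^{-(\theta_k-\theta_j)/4}+C\tau$, *and* $\langle q_j,q_k\rangle\ge\frac15$ *if* $\theta_k-\theta_j\le2\mu^2$.

**Proof.** We use induction on $k$, carrying along the bounds

$$\|z_k\|\le8\rho_+,\qquad 8\rho_-\le s_k\le8\rho_+,\qquad 0\le p_k\le3\delta/\rho_-.$$

With (a), these give $0.4\le\|q_k\|\le2.2$. The component of $q_k$ orthogonal to $u_{k-1}$ thus has norm at least $\frac13$, and (4) yields

$$b_k\le3,\qquad |a_k-1|\le3b_k,\qquad a_k\le1+b_kp_k,\qquad \|u_k-u_{k-1}\|\le6b_k.\tag{10}$$

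By (7), the carried bounds persist and $|p_{k+1}-p_k|\le C\delta b_k$.

Put $\bar y_k=y_k-z_k$. Then $\bar y_1=0$ and

$$\bar y_{k+1}=(1-b_k/8)\bar y_k+(b_k/8)y_k.\tag{11}$$

So $\bar y_k$ is a convex combination of $0,y_1,\dots,y_{k-1}$, and (c) gives $\langle q_k,z_k\rangle\le C\mu$. Consequently,

$$\langle z_{k+1},u_k\rangle=(1-b_k/8)\big(a_k\langle z_k,u_{k-1}\rangle-b_k\langle z_k,q_k\rangle\big)+\ell_k\ge(1-4b_k)\frac{\rho_-}8+(\rho_--C\mu)b_k\ge\frac{\rho_-}8.$$

Hence $c\mu\le\gamma_{k+1}\le C\mu$. Also, $|\gamma_{k+1}-\gamma_k|\le C\mu b_k$.

Next, suppose that $e_k$ was introduced as $e_i$, so that $b_{i+1}+\dots+b_k<\tau$. By (10), $|\langle e_k,u_j\rangle|\le7\tau$ for $j\le k$. Using (4), (8), (6) and (4) again, in this order, we obtain for $j\le k$

$$|\langle e_k,y_j\rangle|\le C\tau^2,\qquad\langle e_k,w_j\rangle\ge-\tau^2,\qquad\langle e_k,q_j\rangle\ge-C\tau^2,\qquad\langle e_k,u_j\rangle\le C\tau^2.\tag{12}$$

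If $\theta_{k+1}-\theta_j\ge\tau$, then $j\le i$, so that also $\langle e_k,q_j\rangle\le C\tau^2$.

Now $-\langle w_k,u_k\rangle=a_k\gamma_k+b_k\langle w_k,q_k\rangle=\gamma_{k+1}+Ab_k$, where $A=\|w_k\|^2+O(\mu)\in[\frac15,5]$. Therefore

$$\kappa_k=\frac{\gamma_{k+1}+\omega_k\langle e_k,u_k\rangle}{\gamma_{k+1}+Ab_k},\qquad-7\min\{b_k,\tau\}\le\omega_k\langle e_k,u_k\rangle\le C\tau b_k.$$

This proves (b). It also shows that taking $\omega_k>0$ raises $\kappa_k$ by at most $C\tau$, so $\|w_{k+1}\|\le\max\{\|w_k\|,2+C\tau\}\le2.1$.

For (c), write

$$\langle w_{k+1},y_{k+1}-y^\circ\rangle=\kappa_k\langle w_k,y_k-y^\circ\rangle+\omega_k\langle e_k,y_k-y^\circ\rangle-\ell_k\gamma_{k+1}.$$

The last two terms sum to a number in $[-C\mu b_k,0]$, and $b_k\le4(1-\kappa_k)$. So (c) persists.

Since $\omega_k\tau^2\le4\tau(1-\kappa_k)$, iterating (8) and using (12) gives

$$\langle w_j,w_{k+1}\rangle\ge\kappa_j\cdots\kappa_k\|w_j\|^2-C\tau.\tag{13}$$

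The same argument with $q_j$ in place of $w_j$ gives the first part of (d), because $\langle q_j,w_j\rangle>0$ and $\kappa_i\le e^{-b_i/4}$.

It remains to bound $\|w_{k+1}\|$ from below. Let $J=\{j\le k+1:\theta_{k+1}-\theta_j<\tau\}$. By (b), $\kappa_j\cdots\kappa_k\ge0.99$ for $j\in J$. If $\|w_j\|\ge1$ for some $j\in J$, then (13) gives $\|w_{k+1}\|\ge0.9$.

Otherwise, $1\notin J$ and $\omega_{j-1}=\min\{1,b_{j-1}/\tau\}$ for all $j\in J$. These weights sum to at least 1, and the vectors $e_{j-1}$, $j\in J$, take at most two values. The sum of those values has norm at most $1.5$ and inner product at least $0.9$ with $w_{k+1}$. Thus $\|w_{k+1}\|\ge\frac12$ in both cases. The second part of (d) now follows from (13) and (b). $\square$

The motion has a useful averaging structure. Let $\bar a_k=\min\{a_k,1\}$, and write (4) as

$$u_k=\bar a_ku_{k-1}-b_k(\mu z_k+r_k),\qquad r_k=w_k+\mu s_k\pi_k-\frac{a_k-\bar a_k}{b_k}u_{k-1}.\tag{14}$$

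By (10), the last term of $r_k$ has norm at most $C\delta$. Define $\hat y_k=y_k+z_k$ and $\zeta_k=\bar y_k+u_{k-1}/(8\mu)$. Then $y_k$ is the midpoint of $\bar y_k$ and $\hat y_k$, and substitution gives

$$\begin{aligned}\bar y_{k+1}&=(1-b_k/16)\bar y_k+(b_k/16)\hat y_k,\\ \zeta_{k+1}&=\bar a_k\zeta_k+(1-\bar a_k)\bar y_k-b_kr_k/(8\mu),\\ \hat y_{k+1}&=(1-b_k/16)\hat y_k+(b_k/16)\bar y_k+16\mu\ell_k(\zeta_{k+1}-\bar y_{k+1}).\end{aligned}\tag{15}$$

Inserting the first line into the third shows that $\hat y_{k+1}$ is a convex combination of $\hat y_k$, $\bar y_k$ and $\zeta_{k+1}$. The weights are at least $1-b_k/8$, at least $b_k/32$, and exactly $16\mu\ell_k$, respectively. Apart from the term $r_k$, the three points are therefore simply averaged.

**Lemma 2.** *For all $k$, $\|y_k\|\le(1+2\mu^3)R$. In particular, $\Phi(y_k)\le\mu$ and $\|\pi_k\|\le C/(\mu R)$.*

**Proof.** The constants $C$ used so far do not depend on $K$, since $R$ is chosen later. Let

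$$\Omega_k=\|\zeta_k\|^2-(8\mu)^{-2}=\|\bar y_k\|^2+\langle\bar y_k,u_{k-1}\rangle/(4\mu).$$

By (11) and (14),

$$\Omega_{k+1}=\bar a_k\Omega_k+(1-\bar a_k)\|\bar y_k\|^2-b_k\langle\bar y_k,r_k\rangle/(4\mu)+O(b_k/\mu).$$

Also, $\hat y_{k+1}=(1-t)v+t\zeta_{k+1}$, where $t=16\mu\ell_k$ and $v\in[\bar y_k,\hat y_k]$. Since $\|\zeta_{k+1}-v\|\ge1/(8\mu)-C$, there is a constant $C_1$ with

$$\|\hat y_{k+1}\|^2=(1-t)\|v\|^2+t\big(\|\zeta_{k+1}\|^2-(1-t)\|\zeta_{k+1}-v\|^2\big)\le(1-t)\|v\|^2+t(\Omega_{k+1}+C_1/\mu).$$

Let $H_k=\max\{\|\bar y_k\|^2,\|\hat y_k\|^2,\Omega_k+C_1/\mu\}$. If $\|y_k\|\ge(1+\mu^3)R$, then $\langle\pi_k,y_k\rangle\ge2K/\mu$, and Lemma 1(c) gives $\langle\bar y_k,r_k\rangle\ge16\rho_-K-1$. Since $1-\bar a_k\le3b_k$, we can fix $K$, depending only on $\rho_\pm$, so that $H_{k+1}\le H_k$ in every such round.

Finally, $|H_k-\|y_k\|^2|\le C_\mu R$ and $\ell_k\le C$. Hence $\|y_k\|^2\le(1+\mu^3)^2R^2+C_\mu R$, which proves the claim for large $R$. $\square$

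The next two lemmas establish convexity of the data. The first shows that a new cut respects all earlier points, and the second that a new point respects all earlier cuts.

**Lemma 3.** *For $j\le k$,*

$$F_j-F_k+\langle q_k,y_k-y_j\rangle\ge c_\mu\delta\min\{(\theta_k-\theta_j)^2,1\}.$$

*The left side is at least $c\mu$ if $\theta_k-\theta_j\ge10$. Moreover, $\langle q_k,y_k\rangle\ge c\mu$.*

**Proof.** Fix $j$, and put $X_k=y_k-y_j$, $t_k=\theta_k-\theta_j$ and $\bar t_k=\min\{t_k,1\}$. Denote the left side by $S_k$. For the last assertion, use instead $j=1$, $X_k=y_k$, $\bar t_k=1$ and $S_k=\langle q_k,y_k\rangle-F_k$. In both cases $\|X_k\|\le3R\bar t_k$. Define

$$B_k=\langle\hat z_k,X_k\rangle,\quad\Pi_k=\langle\pi_k,X_k\rangle,\quad W_k=\langle u_{k-1},X_k\rangle+\Pi_k,\quad W_k'=\langle u_k,X_k\rangle+\Pi_k.$$

The initial values $B_j,W_j$ lie in $[0,3]$. Convexity of $\Phi$ and Lemma 2 give $-\mu\bar t_k\le\Pi_k\le C/\mu$. From (4), (7) and Lemma 1(c),

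$$W_k'=\bar a_kW_k+(1-\bar a_k)\Pi_k-\mu b_kB_k+b_kE_k,\quad\text{where }-\mu\bar t_k\le E_k\le C\mu,\tag{16}$$

$$\langle\hat z_{k+1},X_k\rangle=(1-b_k/8)B_k+\ell_kW_k'+O(\mu b_k\bar t_k).\tag{17}$$

Since $X_{k+1}=X_k+\ell_ku_k$, it follows that

$$W_{k+1}=\bar a_kW_k+(1-\bar a_k)\Pi_k+\ell_k-\mu b_kB_k+O(\mu b_k),\tag{18}$$

$$B_{k+1}=(1-b_k/8)B_k+\ell_kW_{k+1}+O(b_k).\tag{19}$$

We show by induction that $B_k\ge0$. Assume this up to index $k$, and let $G_i=W_i-8\mu B_i\le W_i$. For $i<k$, (18) and (19) give

$$(1+8\mu\ell_i)G_{i+1}\le\bar a_iG_i+(1-\bar a_i)\Pi_i+Cb_i.$$

Hence $G_i\le C/\mu$ for $i\le k$. Substituting $W=G+8\mu B$ in (19) then gives $B_i\le C/\mu$ for $i\le k$.

We claim that $W_k\ge-C\mu B_k$. Suppose that $W_k<0$, and let $i<k$ be the last index with $W_i\ge0$. For $i\le l<k$, (18) and (19) give

$$W_{l+1}\ge\min\{W_l,0\}+b_l(\rho_-/2-\mu B_l),\qquad B_{l+1}\le(1-b_l/8)B_l+Cb_l.$$

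The first inequality with $l=i$ shows that $B_i\ge\rho_-/(2\mu)$. The second shows that $B_l\le B_i\prod_{i\le l'<l}(1-b_{l'}/8)+C$. Summing the first and using $\mu B_i\le C$, we get

$$0>W_l\ge(\rho_-/4)(\theta_l-\theta_i)-C\qquad(i<l\le k).$$

So $\theta_k-\theta_i\le C$ and $W_l\ge-C$. Now (19) yields $B_k\ge cB_i-C\ge c/\mu$, which proves the claim.

By the claim, (16) and (17),

$$\langle\hat z_{k+1},X_k\rangle\ge(1-b_k/6)B_k-C\mu b_k\bar t_k.\tag{20}$$

Adding $\ell_k\langle\hat z_{k+1},u_k\rangle\ge cb_k$ gives $B_{k+1}\ge(1-b_k/6)B_k+cb_k$. This completes the induction, and shows that $B_k\ge c\bar t_k$.

Next, $q_{k+1}=\kappa_kq_k+\omega_ke_k+\mu(\hat z_{k+1}-\kappa_k\hat z_k)$. So (9) gives

$$S_{k+1}=\kappa_kS_k+\delta b_k^2+(1-\kappa_k)(F_j-F_k)+\omega_k\langle e_k,X_k\rangle+\mu\big(\langle\hat z_{k+1},X_k\rangle-\kappa_kB_k\big).$$

Using (12), (20), $|F_j-F_k|\le C\delta\bar t_k$ and $b_k\le4(1-\kappa_k)$, we obtain

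$$S_{k+1}\ge\kappa_kS_k+(1-\kappa_k)c\mu\bar t_k+\delta b_k^2-C\tau b_k.\tag{21}$$

When $\bar t_k\ge\mu^2$, the second term on the right absorbs the last. This proves the last assertion of the lemma, since $S_1\ge\mu$ in that case.

Now let $X_k=y_k-y_j$, and suppose first that $t_k\le2\mu^2$. Put $V_i=\langle q_k,u_i\rangle$ for $j\le i<k$. Then $V_{k-1}=p_k$ and $|V_i|\le C\mu^2$. By (4), (10) and Lemma 1(d), $V_{i-1}\ge V_i+b_i/6$. Hence $V_i-p_{i+1}\ge(\theta_k-\theta_{i+1})/7$, and

$$S_k=\sum_{i=j}^{k-1}\big[\ell_i(V_i-p_{i+1})+\delta b_i^2\big]\ge\delta t_k^2.$$

Let $k_0$ be the first index with $t_{k_0}\ge\mu^2$. If $t_{k_0}>2\mu^2$, then $b_{k_0-1}\ge\mu^2$, and (21) gives $S_{k_0}\ge\delta\mu^4/2$. Otherwise the preceding display gives the same bound. By (21), this bound persists for $k\ge k_0$.

Finally, if $t_k\ge10$, the rounds $i<k$ with $t_i\ge1$ satisfy $\sum b_i\ge6$. Then (21) gives $S_k\ge c\mu$. $\square$

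**Lemma 4.** *For $j\le k$,*

$$F_k-F_j+\langle q_j,y_j-y_k\rangle\ge c_\mu\min\{(\theta_k-\theta_j)^2,1\}.$$

**Proof.** Fix $j$ and let $t_k=\theta_k-\theta_j$. Call $m(v)=\langle q_j,y_j-v\rangle$ the *slack* of a point $v$. Let $k_0$ be the first index with $t_{k_0}\ge\mu^2$. If there is no such index, only Case (i) is needed.

**Case (i): $k\le k_0$.** Put $U_i=\langle q_j,u_i\rangle$, so that $U_{j-1}=p_j$. For $j\le i<k_0$ we have $|U_{i-1}|\le C\mu^2$, and so (4), (10) and Lemma 1(d) give $U_i\le U_{i-1}-b_i/6$. Thus $p_{i+1}-U_i\ge t_{i+1}/7$, and by (9),

$$F_k-F_j+m(y_k)=\sum_{i=j}^{k-1}\big[\ell_i(p_{i+1}-U_i)-\delta b_i^2\big]\ge ct_k^2.$$

Note also that $U_{k_0-1}\le0$. Since $|F_k|\le C\delta$, it now suffices to prove $m(y_k)\ge c_\mu$ for $k\ge k_0$.

**Case (ii): $k\ge k_0$ and $t_k$ bounded.** By Case (i) and Lemma 3, every $y_i$ with $i<k_0$ has slack at least $-C\delta$. The origin and the points $y_i$ with $\theta_i\le\theta_j-10$ have slack at least $c\mu$. By (11), they carry total weight at least $c$ in $\bar y_{k_0}$. Hence there is a $\sigma=c_\mu$ such that

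$$m(0),\ m(y_{k_0}),\ m(\bar y_{k_0})\ge4\sigma.$$

If $\langle q_j,z_{k_0}\rangle\le0$, then $\bar y_{k_0},\hat y_{k_0},\zeta_{k_0}$ all have slack at least $4\sigma$. Otherwise, let $z_k'=z_{k_0}\prod_{i=k_0}^{k-1}(1-b_i/8)$. For the present case only, replace $z_k$ by $z_k-z_k'$ and $r_k$ by $r_k+\mu z_k'$. This preserves (14) and the recursion for $z_k$, and hence (15). It does not decrease $\langle q_j,r_k\rangle$, and the three modified points start with slack at least $4\sigma$.

By (5) and Lemma 1(d), $\langle q_j,r_k\rangle\ge-C_\mu/R$. By (15), the least of the three slacks therefore drops by at most $C_\mu b_k/R$ in round $k$. Thus

$$m(y_k)\ge4\sigma-C_\mu t_k/R\qquad(k\ge k_0).\tag{22}$$

**Case (iii): $t_k$ large.** Let $\Lambda_k\le C/\mu$ be the difference between the largest and the least slack of the original points $\bar y_k,\hat y_k,\zeta_k$. Consider (15) without the terms $r_k$, over a block of rounds with $10\le\sum b_i\le13$. Each final point is a convex combination of the three initial points. Over any part of the block, $\bar y$ and $\hat y$ each keep weight at least $c$ on themselves. There are two possibilities.

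- If $\prod\bar a_i\ge\frac12$, then $\zeta$ keeps weight at least $\frac12$ on the initial $\zeta$ throughout. Once the clock has advanced by 3, $\hat y$ has weight at least $c\mu$ on it. By the end of the block, so has $\bar y$.
- If $\prod\bar a_i<\frac12$, then all three final points have weight at least $c$ on the initial $\bar y$.

Either way, the block contracts $\Lambda$ by a factor $1-c\mu$. The omitted terms satisfy $|\langle q_j,r_k\rangle|\le Ce^{-t_k/4}+C_\mu/R$. Therefore

$$\Lambda_k\le C_\mu e^{-c_\mu t_k}+C_\mu/R.$$

Choose $T\ge1$ depending on $\mu$, and then $R$, so that $\Lambda_k\le\sigma$ when $t_k\ge T$, and so that (22) gives $m(y_k)\ge3\sigma$ when $t_k\le T+3$.

At the first index with $t_k\ge T$, the least slack is then at least $2\sigma$. Consider this round or any later one. If $m(y_k)\ge2\sigma$, the least slack is at least $\sigma$ now and at least $\sigma/2$ in the next round. If $m(y_k)<2\sigma$, then $\langle q_j,y_k\rangle=m(0)-m(y_k)\ge2\sigma$. By (5), (14) and Lemma 1(d),

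$$\langle q_j,r_k\rangle\ge c_\mu/R^2-C\tau-C\delta\ge0,$$

so the least slack does not decrease. Hence $m(y_k)\ge\sigma/2$ for all $k\ge k_0$. $\square$

The last lemma limits the momentum that the player can build along the valley.

**Lemma 5.** *Let $h_0=0$ and $h_k=a_kh_{k-1}+b_k$. Then $h_k^2+\sum_{i\le k}b_ih_i\le42k$.*

**Proof.** By (4), $a_k^2\le1-0.16b_k^2+3b_kp_k$. By (7), there is a constant $C_2$ with

$$3b_kp_k\le C_2\ell_kp_{k+1}=C_2(p_k-p_{k+1}+\delta b_k^2).$$

Since $(1+t)e^{-t}\le1$, we get $a_k^2e^{C_2(p_{k+1}-p_k)}\le1-b_k^2/8$.

Put $\alpha_k=h_ke^{C_2p_{k+1}/2}\ge h_k$. Then $\alpha_k\le(1-b_k^2/8)^{1/2}\alpha_{k-1}+1.1b_k$. With $t=b_k\alpha_{k-1}$ and $b_k\le3$,

$$\alpha_k^2+b_k\alpha_k\le\alpha_{k-1}^2-t^2/8+3.2t+21\le\alpha_{k-1}^2+42.$$

Summation completes the proof. $\square$

**Theorem 1.** *For $0<\beta_-\le\beta_+<\infty$ there is a constant $C_0$ with the following property. Let $N\ge2$, $n\ge C_0\ln N$, $x_1\in\mathbb R^n$, $\nu\in[0,1]$ and $M,D>0$. Take any deterministic strategy for (2) with $\psi_k\ge0$ and $\beta_k\in[\beta_-,\beta_+]$. Then there is a differentiable convex $f:\mathbb R^n\to\mathbb R$, with $f^*=0$, a minimizer within distance $D$ of $x_1$, and $\|\nabla f(x)-\nabla f(x')\|\le M\|x-x'\|^\nu$ for all $x\ne x'$, such that*

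$$f(x)-f^*\ge\frac{MD^{1+\nu}}{C_0\,N^{(1+\nu)/2}}\qquad\text{for all }x\in\operatorname{conv}\{x_1,\dots,x_N\}.$$

**Proof.** Put $\rho_-=\min\{1,\beta_-/4\}$, $\rho_+=\max\{1,\beta_+\}$ and $\eta=1/(13\sqrt{\rho_+N})$. Write $x=(y,\chi)\in\mathbb R^{n-1}\times\mathbb R$, and start for now at $x_1=(y_1,0)$. At $x_k=(y_k,\chi_k)$, answer

$$f_k=1+F_k-\eta\chi_k,\qquad g_k=(q_k,-\eta).$$

We verify by induction that the strategy plays the game (4). The $y$-component of $d_k$ is nonzero, because $q_k$ is not parallel to $u_{k-1}$. Write it as $u_k/b_k$ with $\|u_k\|=1$, and let $a_1=0$ and $a_k=\psi_kb_k/b_{k-1}$. Then $d_k=(u_k,\eta h_k)/b_k$, and (2) becomes

$$x_{k+1}=x_k+\ell_k(u_k,\eta h_k),\qquad\ell_k=\frac{\beta_kf_k}{1+\eta^2h_k^2}\,b_k.$$

Lemma 5 for the earlier rounds gives $h_k\le1.5\sqrt{42N}+3\le1/\eta$ and $0\le\eta\chi_k\le42\rho_+\eta^2N\le\frac14$. Thus $f_k\in[\frac12,1]$ and $\ell_k\in[\rho_-b_k,\rho_+b_k]$, as required.

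By (8) and Lemma 1(b), $\|q_j-q_k\|\le(C/\tau)\min\{|\theta_j-\theta_k|,1\}$. By Lemmas 3 and 4, there is an $L\ge20$, depending only on $\beta_\pm$, such that

$$f_k\ge f_j+\langle g_j,x_k-x_j\rangle+\|g_j-g_k\|^2/(2L)\qquad\text{for all }j,k\le N.\tag{23}$$

Define

$$P(x)=\max\Big\{0,\ \tfrac12-\eta\chi,\ \max_{k\le N}\Big[f_k+\langle g_k,x-x_k\rangle+\frac{\|g_k\|^2}{2L}\Big]\Big\},\qquad f(x)=\min_v\Big\{P(v)+\frac L2\|x-v\|^2\Big\}.$$

As a Moreau envelope, $f$ is convex, its gradient is $L$-Lipschitz, and $\|\nabla f\|\le3$. By (23), the $k$th affine piece attains the maximum in $P$ at $x_k-g_k/L$. Hence $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$. Being deterministic, the strategy produces exactly $x_1,\dots,x_N$ when applied to $f$.

Since $\langle q_k,y_k\rangle\ge0$, we have $P(x^*)=0$ at $x^*=(0,2/\eta)$. So $f^*=0$ and $\|x_1-x^*\|\le C\sqrt N$. On the convex hull of the iterates,

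$$f\ge\tfrac12-\eta\chi-\eta^2/(2L)\ge\tfrac15.$$

Finally, $\|\nabla f(x)-\nabla f(x')\|\le\min\{6,L\|x-x'\|\}\le L\|x-x'\|^\nu$. The iteration (2) is invariant under translation and under scaling of $x$ and $f$. Scaling lengths by $r=D/(C\sqrt N)$ and values by $Mr^{1+\nu}/L$ gives the result. $\square$

**Remark 2.** By (23), the polyhedral function $\max\{0,\max_k[f_k+\langle g_k,x-x_k\rangle]\}$ has the same values and subgradients at the iterates, and the same minimizer. So the bound on $\min_k\Delta_k$ for $\nu=0$ also holds for polyhedral functions, the type that arises in Lagrangian relaxation.

**Remark 3 (Scope).** Using a target $\bar f_k$ in place of $f^*$ multiplies $\beta_k$ by $(f_k-\bar f_k)/\Delta_k$. Theorem 1 therefore covers variable targets for which this ratio stays between fixed positive bounds. It also covers the resets $\psi_k=0$, and it needs no bound on $\|d_k\|$.

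It does not cover extra evaluations for a line search, returns to the incumbent, or factors $\beta_k$ that tend to $0$ or $\infty$. The constant $C_0$ given by the proof is very large, so the theorem does not contradict the gains observed on small test problems.

## 4. A randomized strategy

The oracle above bends the function just after each iterate, so it must know where the iterates fall. Random step-lengths remove this possibility.

Sampling a trajectory at a random time to obtain an unbiased quadrature is the idea of the randomized midpoint method [15]. The nearly conserved quantity used below is of the type that appears in energy conserving descent [6]. Random steps are known to help gradient descent on separable functions [1]; see also [8] for adaptive steps. We also recall, without having verified it, a recent announcement of comparable rates for heavy-ball methods with predetermined random coefficients. Our point is that acceleration occurs within the family (2), where Theorem 1 rules it out for deterministic strategies.

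The auxiliary symbols of Sections 2 and 3 are now released, and all constants are absolute. Let $\nabla f$ be $L$-Lipschitz, let $\|x_1-x^*\|\le D$, and let $Q=LD^2/\varepsilon\ge1$.

**Algorithm RD**

*Initialization.* Let $\vartheta=c_0Q^{-1/4}$ for a small absolute constant $c_0$, and let $h=\vartheta\sqrt{\varepsilon/L}$. Take fair bits $\xi_k$ and uniform variables $V_k\in[0,1]$, all independent, and put

$$U_k=\xi_k/2+\xi_{k-1}/4+V_k/4,\qquad t_k=(k+U_k)h/4.$$

*Main step.* Stop if $\Delta_k\le\varepsilon$. Otherwise apply (2), with $\beta_1=\frac12$ and, for $k\ge2$,

$$\psi_k=\frac{\Delta_k}{h\|d_{k-1}\|},\qquad\beta_k=\frac{(t_{k+1}-t_k)\|d_k\|}{\Delta_k}.$$

**Theorem 2.** *For convex $f$ under the above assumptions, Algorithm RD uses only $\beta_k\in[\frac1{20},\frac12]$. In every dimension, it stops with $\Delta_k\le\varepsilon$ after $O(Q^{3/4}\ln2Q)$ iterations in expectation.*

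**Proof.** Let $T$ be the stopping index. The first two iterates are deterministic, so we may assume $T\ge3$. Put $\phi=\ln(f-f^*)$ and $G=\nabla\phi$. Since $\|\nabla f\|^2\le2L(f-f^*)$, the function $\sqrt{f-f^*}$ is $\sqrt{L/2}$-Lipschitz. Hence, on the ball of radius $2h$ about any $x_k$ with $k<T$,

$$f-f^*\ge\varepsilon/4,\qquad\|G\|\le3\vartheta/h,\qquad G\text{ is }(12\vartheta^2/h^2)\text{-Lipschitz}.\tag{24}$$

Let $u_k=d_k/\|d_k\|$. For $k\ge2$, we have $d_k=(\Delta_k/h)(u_{k-1}-hG(x_k))$, and the step has length $t_{k+1}-t_k\in[h/16,7h/16]$. This gives the stated range of $\beta_k$. By (24), we may continue the recursion through iteration $T+1$ for the purposes of the analysis.

Let $\alpha_1=1$, $\alpha_k=\alpha_{k-1}/\psi_k$ and $v_k=\alpha_kd_k$. Then $v_k=v_{k-1}-\alpha_kg_k$, and $\alpha_k\Delta_k=h\|v_{k-1}\|$ for $k\ge2$. Put $\sigma_0=0$ and $\sigma_k=\langle v_k,x^*-x_{k+1}\rangle$. By convexity, as in [16, Lemma 1],

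$$\sigma_k\ge\sigma_{k-1}+(1-\beta_k)\alpha_k\Delta_k\ge0.$$

So $\|x_k-x^*\|$ is nonincreasing, and $\sigma_k\le D\|v_k\|$. It follows that $\sigma_k\ge(1+h/(2D))\sigma_{k-1}$. Since $\sigma_1\ge\Delta_1/2$ and $\|v_1\|\le\Delta_1\sqrt{2L/\varepsilon}$,

$$\ln(\|v_k\|/\|v_1\|)\ge(k-1)h/(4D)-\ln\sqrt{8Q}.\tag{25}$$

We now show that this growth must be paid for by a decrease of $\phi$. Let $x(t)$, $t\ge t_2$, be the unit speed polygon with $x(t_k)=x_k$. Let $I_k=[kh/4,(k+1)h/4]$, and for $k\ge4$ define

$$Y_k=\ln\frac{\|v_k\|}{\|v_{k-1}\|}+4\int_{I_k}\frac{d}{dt}\phi(x(t))\,dt.$$

Condition on $(\xi_i,V_i)_{i\le k-2}$, and suppose that $T\ge k-1$; this event is determined by the conditioning. Then $x_{k-2}$ and $u=u_{k-2}$ are fixed, while $t_k$ is uniform on $I_k$. Let $\Gamma$ be the component of $G(x_{k-2})$ orthogonal to $u$, and put

$$\hat x(t)=x_{k-2}+(t-t_{k-2})u,\qquad p(t)=\langle G(\hat x(t)),u\rangle.$$

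By (24), $u_{k-1}=u-h\Gamma+O(\vartheta^2)$, $u_k=u-2h\Gamma+O(\vartheta^2)$, and $x(t)=\hat x(t)+O(h\vartheta)$ on $I_k$. Therefore

$$4\int_{I_k}\frac d{dt}\phi(x(t))\,dt=4\int_{I_k}p(t)\,dt-(2-U_k)h^2\|\Gamma\|^2+O(\vartheta^3).$$

Expanding the logarithm gives

$$\begin{aligned}\ln\frac{\|v_k\|}{\|v_{k-1}\|}=\ln\|u_{k-1}-hG(x_k)\|&\le-h\langle G(x_k),u_{k-1}\rangle+\tfrac12h^2\|\Gamma\|^2+O(\vartheta^3)\\&=-hp(t_k)+\tfrac32h^2\|\Gamma\|^2+O(\vartheta^3).\end{aligned}$$

Adding these two estimates,

$$Y_k\le\Big[4\int_{I_k}p(t)\,dt-hp(t_k)\Big]+(U_k-\tfrac12)h^2\|\Gamma\|^2+O(\vartheta^3).$$

The first two terms on the right have conditional mean zero.

For $N\ge4$, let $T'=\min\{T+1,N\}$. Then $\mathbb E\sum_{k=4}^{T'}Y_k\le C\vartheta^3\,\mathbb ET'$. On the other hand, the sum telescopes, and $\varepsilon/4\le f-f^*\le LD^2/2$ along the polygon. By (25), the sum is at least $T'h/(4D)-C\ln2Q$.

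Since $h/D=\vartheta/\sqrt Q$ and $\vartheta^3=c_0^2\vartheta/\sqrt Q$, a small enough $c_0$ gives

$$\mathbb ET'\le C\sqrt Q\,\ln(2Q)/\vartheta=O(Q^{3/4}\ln2Q).$$

Letting $N\to\infty$ completes the proof. $\square$

**Remark 4.** By Theorem 1, every deterministic strategy with $\beta_k\in[\frac1{20},\frac12]$ needs $\Omega(Q)$ iterations in the worst case once $n\ge C\ln2Q$, even with the same knowledge of $f^*$, $L$, $D$ and $\varepsilon$. We do not know whether the exponent $3/4$ is the best possible for randomized strategies.
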